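\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\A{{\mathcal A}}
\def\hmu{\widehat{\mu}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}

\title{Calibration Bands Contain Present and Future\\ Isotonic Recalibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration band combines exact confidence bounds so that it contains all the true means of ranked responses with probability at least $1-\alpha$. In applications, the band is also compared with an isotonic regression fitted to the same responses. The coverage guarantee says nothing about this comparison, and it is known that the fit can leave the band. We determine how often this can happen. For binomial, Poisson and normal responses and $\alpha\le 0.06$, we show that with probability at least $1-2\alpha$, the unmodified band contains both the true means and the isotonic fit. This holds for all sample sizes and volumes, and it remains true if any amount of future data enters the fit. The result comes from a reflection inequality for exact one-sided bounds, whose constant $2$ is optimal. A special case is that a $95\%$ Clopper--Pearson interval contains all future cumulative sample proportions with probability at least $90\%$. For normal responses, we further show that the in-sample fit is covered at the nominal level $1-\alpha$. We also give bounds for gamma and negative binomial responses, and we show that no guarantee holds for the exponential dispersion family as a whole.
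\end{abstract}

\section{Introduction}

When responses can be ranked according to their means, two tools are available that need no further assumption on the regression function. The first one is {\it isotonic recalibration}, which estimates the means by an isotonic regression; see W\"uthrich--Ziegel \cite{WZ}. The second one is a {\it calibration band}, which bounds all the means simultaneously with a prescribed probability. Yang--Barber \cite{YB} construct such a band around the isotonic fit from sub-Gaussian tail bounds. Dimitriadis et al.~\cite{DDHPZ} obtain a narrower band for binary responses from Clopper--Pearson bounds, and Delong et al.~\cite{DGW} carry this construction over to the exponential dispersion family (EDF).

The narrower bands need not contain the isotonic fit. Dimitriadis et al.~\cite{DDHPZ} list this as a drawback and enlarge their band wherever necessary, although they observe in simulations that the enlargement is hardly ever active. Delong et al.~\cite[Sections 8.1 and 8.4]{DGW} apply their calibration test to isotonic fits that are computed from the same responses as the band. In both cases, a band designed for fixed means is confronted with a function of the data. This leads to our question: {\it with which probability does a calibration band contain the isotonic recalibration?} We ask the same for a recalibration that also uses responses the band has not seen. An insurer, for instance, may want to know whether the tariff refitted on next year's enlarged portfolio will lie in today's band.

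We show that for binomial, Poisson and normal responses, requiring an exact one-sided bound to hold for the isotonic fit as well as for the true mean at most doubles its error probability. For normal responses with equal means, the factor $2$ is the one in L\'evy's reflection principle, which is also behind the bounds for curtailed tests of Lan et al.~\cite{LSH}. Counts are skewed and have no translation invariance, so that this argument is not available for them, and the factor $2$ is in fact false for gamma responses. Our main tool is a new comparison between binomial and Gaussian tails, which yields the factor $2$ for every number of trials and every success probability. It is related to the inequalities of Alfers--Dinges \cite{AD} and Zubkov--Serov \cite{ZS}, from which we borrow the technique of counting the sign changes of a derivative. Their inequalities bound a binomial tail at one parameter, whereas we need to control its change between two parameters.

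Other notions of stability under additional data have been studied before. Cumming--Maillardet \cite{CM} compute the probability that a normal confidence interval captures the mean of one independent replication. Pace--Salvan \cite{PS} advocate confidence sequences, which stay compatible with each other as the sample grows but are wider than fixed-sample intervals. Gavrilopoulos--Ziegel \cite{GZ} construct intervals for the isotonic refit at one additional exchangeable observation. Kelly \cite{Kelly} shows that an isotonic estimate of a normal mean is stochastically closer to this mean than the corresponding observation. To our knowledge, no finite-sample guarantee was available for the event that the unmodified exact band contains an isotonic fit.

\medskip
{\bf Organization.} Section \ref{sec:setting} fixes the notation, and Section \ref{sec:tools} states the inequalities on which our results rest. Section \ref{sec:main} contains the main result, its version for repeated recalibration and the optimality of the constant. Section \ref{sec:selected} gives further results for normal, gamma and negative binomial responses. We discuss the consequences for testing in Section \ref{sec:tests} and conclude in Section \ref{sec:conclusion}. The proofs are collected in the appendix.

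\section{Calibration bands and isotonic recalibration}\label{sec:setting}

Let $Y_1,\dots,Y_N$ be independent responses from a non-degenerate EDF with cumulant function $\kappa$, known dispersion $\varphi$ and volumes $v_i$. We call $w_i=v_i/\varphi$ the {\it weights}. Thus, $Y_i$ has density $\exp\{w_i(y\theta_i-\kappa(\theta_i))\}$ w.r.t.~a measure not depending on $\theta_i$. The parameter $\theta_i$ lies in the interior of the effective domain, and the mean is $\mu_i=\kappa'(\theta_i)$. In the binomial, Poisson and negative binomial cases, $w_iY_i$ is a count, and $w_i$ is the number of trials, the exposure and the shape, respectively. In the gamma case $w_i$ is the shape, and in the normal case it is the inverse variance.

Each response has a deterministic {\it rank} $\pi_i\in\{1,\dots,K\}$, where ties are allowed. The following assumption is in force throughout.

\begin{ass}\label{ass}
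If $\pi_i\le\pi_{i'}$, then $\mu_i\le\mu_{i'}$.
\end{ass}

A {\it block} is a non-empty set $A\subseteq\{1,\dots,N\}$. We write $Y_A=(Y_i)_{i\in A}$ and
\[
w_A=\sum_{i\in A}w_i,\qquad S_A=\sum_{i\in A}w_iY_i,\qquad Z_A=S_A/w_A,
\]
and we denote by $j=j(A)$ and $k=k(A)$ elements of $A$ with the lowest and the highest rank. Blocks of the form $[a,b]=\{i:a\le\pi_i\le b\}$ are called {\it intervals}. If $Z^\mu$ is an independent EDF variable with mean $\mu$ and weight $w_A$, the exact bounds at level $\delta\in(0,1/2)$ are
\[
l_A=\inf\{\mu:\p(Z^\mu\ge Z_A\mid Z_A)\ge\delta\},\qquad
u_A=\sup\{\mu:\p(Z^\mu\le Z_A\mid Z_A)\ge\delta\}.
\]
For a deterministic family $\A$ of blocks, $\alpha\in(0,1)$ and $\delta=\alpha/(2|\A|)$, the calibration band is
\begin{equation}\label{band}
L_i=\sup_{A\in\A:\ \pi_{k(A)}\le\pi_i}l_A,\qquad
U_i=\inf_{A\in\A:\ \pi_{j(A)}\ge\pi_i}u_A .
\end{equation}
For $\pi_i=i$ and blocks $\{j,\dots,k\}$, this is the band of Delong et al.~\cite{DGW}.

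The isotonic fit $(\hmu_i)_{i=1}^N$ minimizes $\sum_{i=1}^N w_i(Y_i-m_i)^2$ over all $(m_i)_{i=1}^N$ that are non-decreasing functions of the rank. It is given by
\begin{equation}\label{minmax}
\hmu_i=\min_{b\ge\pi_i}\max_{a\le\pi_i}Z_{[a,b]}=\max_{a\le\pi_i}\min_{b\ge\pi_i}Z_{[a,b]},
\end{equation}
see Robertson et al.~\cite[Section 1.4]{RWD}. The fit uses all the responses, but the blocks do not have to. Responses that belong to no block play the role of {\it future data}. Their number, weights and ranks are arbitrary.

For each block, we consider the events
\[
E_A^-=\{l_A>\min(\mu_k,\hmu_k)\}\qquad\text{and}\qquad E_A^+=\{u_A<\max(\mu_j,\hmu_j)\}.
\]
Since the means and the fit are monotone in the rank, the band contains both of them unless one of these events occurs for some $A\in\A$. Below, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $c=\Phi^{-1}(1-\delta)>0$.

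\section{Reflection within the exponential dispersion family}\label{sec:tools}

We first bound the probability that the responses outside a block pull the fit below a given level. The following lemma adapts Lundberg's inequality to isotonic regression.

\begin{lemma}\label{lem:mart}
Let $A$ be a block. Let $l\in\R$, and let $g:\{1,\dots,K\}\to[0,\infty)$ be non-decreasing and constant from $\pi_k$ on, where $l$ and $g$ may depend on $Y_A$. Set $\xi_i=\exp\{-g(\pi_i)w_i(Y_i-l)\}$. If $\E[\xi_i\mid Y_A]\le1$ for all $i\notin A$, then
\[
\p(\hmu_k<l\mid Y_A)\le\prod_{i\in A}\xi_i .
\]
\end{lemma}

A mirrored statement for $\{\hmu_j>u\}$ follows by changing signs and reversing the ranks. We will choose $\xi_i$ as the likelihood ratio that moves a mean above $l$ to its {\it reflection} below $l$. In the normal case, the reflection of $\mu$ is $2l-\mu$. In the binomial case, we define for $l\in(0,1)$
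\begin{equation}\label{pl}
p_l(\nu)=\frac{1-e^{-2\nu l}}{1-e^{-2\nu}}=e^{\nu(1-l)}h_l(\nu)=1-e^{-\nu l}h_{1-l}(\nu),
\qquad h_a(\nu)=\frac{\sinh(a\nu)}{\sinh\nu},
\end{equation}
with $p_l(0)=l$. This is an increasing bijection from $\R$ to $(0,1)$. The reflection of $p=p_l(\nu)$ is $q=p_l(-\nu)$, and as $h_a$ is even, we have
\begin{equation}\label{LR}
\frac{q^x(1-q)^y}{p^x(1-p)^y}=e^{-2\nu d},\qquad\text{where } d=x(1-l)-yl .
\end{equation}
The next proposition bounds this likelihood ratio in terms of an exact p-value alone. Recall that for integers $x\ge1$ and $y\ge0$, the map $p\mapsto\p({\rm Bin}(x+y,p)\ge x)$ is the distribution function of the ${\rm Beta}(x,y+1)$ law.

\begin{prop}\label{prop:key}
Let $x\ge1$ and $y\ge0$ be real numbers, and let $F$ be the distribution function of the ${\rm Beta}(x,y+1)$ law. Let $F(l)=\delta<1/2$ and $d=x(1-l)-yl$. Then $d>0$, and
\begin{equation}\label{key}
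F(p_l(\nu))\le\Phi\left(-c+\frac{\nu d}{c}\right)\qquad\text{for all }\nu\ge0 .
\end{equation}
\end{prop}

To see where the factor $2$ comes from, define the non-increasing function
\[
\rho(t)=\min\left\{1,\ \exp\{-2c(c+\Phi^{-1}(t))\}\right\},\qquad t\in(0,1),
\]
which equals $1$ on $(0,\delta]$. Inequality \eqref{key} and the identity $\phi(z)e^{-2c(c+z)}=\phi(z+2c)$ give
\begin{equation}\label{rho}
e^{-2\nu d}\le\rho\big(F(p_l(\nu))\big)\qquad\text{and}\qquad\int_0^1\rho(t)\,dt=\delta+\int_{-c}^\infty\phi(z+2c)\,dz=2\delta .
\end{equation}

Future data may fall between the ranks of a block. Each mean in the block then has to be reflected separately, and we need to compare unequal success probabilities with equal ones. We write $b_x(p)=\binom nxp^x(1-p)^{n-x}$.

\begin{lemma}\label{lem:hetero}
Let $2\le x\le n$ be integers and let $\p({\rm Bin}(n,l)\ge x)=\delta\le0.03$. Then the probability of exactly $x$ successes in $n$ independent trials with success probabilities $q_1,\dots,q_n\in[0,l]$ is at most $\frac1n\sum_{i=1}^nb_x(q_i)$.
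\end{lemma}

\section{Coverage of the isotonic recalibration}\label{sec:main}

\subsection{Main result}

\begin{theo}\label{theo:main}
Let the responses be binomial, Poisson or normal, and let $\delta\le0.03$. Then every block $A$ satisfies
\begin{equation}\label{onesided}
\p(E_A^-)\le2\delta\qquad\text{and}\qquad\p(E_A^+)\le2\delta .
\end{equation}
Consequently, the band \eqref{band} satisfies
\[
\p\Big(L_i\le\mu_i\le U_i\ \text{ and }\ L_i\le\hmu_i\le U_i\ \text{ for all } i\in\{1,\dots,N\}\Big)\ge1-2\alpha .
\]
The condition $\delta\le0.03$ is not needed if the responses are normal, or if the means are constant on each block.
\end{theo}

The condition on $\delta$ holds for every $\A$ if $\alpha\le0.06$, and for every $\alpha$ if $|\A|\ge17$. The band is computed without any knowledge of the future data. It is therefore also a prediction band for the refit on an enlarged sample of any given size and design.

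\subsection{Repeated recalibration}

If the fit is updated after each new response, we can control all the updates at once, at a cost that depends on the number of ranks only.

\begin{theo}\label{theo:repeated}
Let $Y_1,Y_2,\dots$ be an infinite sequence of responses with ranks in $\{1,\dots,K\}$, and let all blocks in $\A$ be subsets of $\{1,\dots,N_0\}$. Denote by $\hmu^{(t)}$ the isotonic fit of $Y_1,\dots,Y_t$. Under the conditions of Theorem \ref{theo:main},
\[
\p\Big(L_i\le\mu_i\le U_i\ \text{ and }\ L_i\le\hmu^{(t)}_i\le U_i\ \text{ for all } t\ge N_0,\ i\le t\Big)\ge1-(K+1)\alpha .
\]
\end{theo}

For $K=1$ and a single block, the fit is the cumulative sample mean. We thus obtain a property of the classical Clopper--Pearson and Garwood intervals.

\begin{cor}\label{cor}
Let $Y_1,Y_2,\dots$ be independent binomial, Poisson or normal responses with a common mean $\mu$. For any $n\ge1$ and $\alpha\in(0,1)$, let $[l,u]$ be the exact equal-tailed interval with confidence level $1-\alpha$ computed from $Y_1,\dots,Y_n$. Then
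\[
\p\Big(\mu\in[l,u]\ \text{ and }\ Z_{\{1,\dots,t\}}\in[l,u]\ \text{ for all }t\ge n\Big)\ge1-2\alpha .
\]
\end{cor}

\subsection{Optimality of the constant}

\begin{prop}\label{prop:sharp}
Let $Y_1,Y_2,\dots$ be i.i.d.~responses from any non-degenerate EDF, and let $\delta\in(0,1/2)$. Give rank $1$ to the block $A=\{1,\dots,n\}$ and ranks $2,3,\dots$ to the subsequent responses, and let $N=Tn$ for an integer $T\ge2$. Then
\[
\lim_{T\to\infty}\lim_{n\to\infty}\p(\hmu_k<l_A)=2\delta ,
\]
and
\[
\liminf_{n\to\infty}\p\big(Z_{\{1,\dots,t\}}\notin[l_A,u_A]\text{ for some }t\ge n\big)\ge4\delta-4\Phi(-3c).
\]
\end{prop}

Hence, the constant in \eqref{onesided} cannot be lowered for any family or level. For $\alpha=0.05$, the guarantee of $90\%$ in Corollary \ref{cor} is within $10^{-8}$ of the best possible one.

\section{Further results for selected distributions}\label{sec:selected}

In this section, the blocks are intervals. This covers the in-sample situation, in which the band and the fit use the same responses.

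\subsection{Normal distribution}

In Proposition \ref{prop:sharp}, the fit violates the lower bound twice as often as the true mean does, but it cannot exceed $Z_A$. For normal responses, such a compensation between the two sides always takes place.

\begin{theo}\label{theo:normal}
Let the responses be normal and let all blocks in $\A$ be intervals. Then, for every $\alpha\in(0,1)$,
\[
\p\Big(L_i\le\hmu_i\le U_i\ \text{ for all } i\in\{1,\dots,N\}\Big)\ge1-\alpha .
\]
\end{theo}

Proposition \ref{prop:sharp} with $\A=\{A\}$ shows that the level $1-\alpha$ is optimal.

\subsection{Gamma and negative binomial distributions}

Let $\beta(r)$ be the probability that a gamma variable with shape $r$ exceeds its mean. This function is increasing, see Pinelis \cite[Theorem 1]{Pinelis}, with $\beta(0+)=0$, $\beta(1)=1/e$ and $\beta(\infty)=1/2$.

\begin{theo}\label{theo:skew}
Let $A$ be an interval, $\delta\in(0,1/2)$ and $\lambda=\log(1/\delta)$.
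\begin{enumerate}
\item[(i)] For gamma or negative binomial responses with $w_A\ge1$ and $\lambda>2$,
\[
\p(E_A^-)\le\left(2+\frac{2}{\lambda-2}\right)\delta\qquad\text{and}\qquad\p(E_A^+)\le2\delta .
\]
\item[(ii)] For gamma responses with arbitrary weights, $\p(E_A^-)\le\delta/\beta(w_A)$ and $\p(E_A^+)\le2\delta$.
\item[(iii)] For gamma responses, if $A=[1,1]$ and $\delta>\beta(w_A)$, then $\hmu_k<l_A$ almost surely.
\end{enumerate}
\end{theo}

If part (i) applies to all blocks, the band contains the means and the fit with probability at least $1-(2+1/(\lambda-2))\alpha$. For the band over all intervals of $385$ responses at $\alpha=0.05$, as in \cite[Section 8.2]{DGW}, the factor in front of $\alpha$ is below $2.08$.

Letting $\delta\downarrow\beta(w_A)$ in part (iii) shows that the constant $1/\beta(w_A)>2$ in part (ii) is optimal. Moreover, for any $\alpha$ and any $\A$ containing $[1,1]$, a sufficiently small volume at the first rank forces the fit out of the band. So, although the band covers the true means for every member of the EDF, there is no such general guarantee for the isotonic fit.

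\section{Statistical testing of the ranking}\label{sec:tests}

The test of Delong et al.~\cite{DGW} rejects the calibration of a regression function if this function leaves the band. Suppose that it is applied to the in-sample isotonic fit for a fixed ranking. If the ranking is correct, the test rejects with probability at most $2\alpha$ in the setting of Theorem \ref{theo:main}, and at most $\alpha$ in the setting of Theorem \ref{theo:normal}, however noisy the fit is. The same numbers bound the probability that the enlargement of Dimitriadis et al.~\cite{DDHPZ} changes the band anywhere. A non-rejection is thus not evidence that the fit is accurate. Rather, the procedure is a finite-sample test of Assumption \ref{ass}.

Dimitriadis et al.~\cite{DDHPZ} test this assumption by rejecting when $L_i>U_i$ for some $i$. Such a crossing implies that the fit leaves the band. For normal responses, Theorem \ref{theo:normal} therefore provides a larger rejection region at the same nominal level. For example, take two responses with ranks $1$ and $2$, weights $1$ and $4$, and all three intervals as blocks. The band crosses if $Y_1-Y_2>1.5\,c$, whereas the fit leaves it as soon as $Y_1-Y_2>1.25\,c$.

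\section{Conclusion}\label{sec:conclusion}

Exact one-sided bounds for binomial, Poisson and normal responses obey a reflection inequality with the optimal constant $2$. As a consequence, a calibration band contains the isotonic recalibration, with or without additional data, with probability at least $1-2\alpha$. For normal responses and in-sample fits there is no loss at all, whereas for gamma responses with very small volumes the guarantee breaks down.

Some questions remain open. We do not know whether the compensation in Theorem \ref{theo:normal} extends to binomial and Poisson responses. Our results only place the best two-sided constant for a single fit between $1$ and $2$ in these cases. We have also not treated other members of the EDF, such as the inverse Gaussian distribution, nor rankings and dispersions that are estimated from the responses used in the band.

\appendix
\section{Proofs}

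We use two standard facts without further mention. An EDF variable is stochastically increasing in its mean. The weighted average of independent EDF variables with a common mean is an EDF variable whose weight is the sum of the weights; see \cite[Section 3]{DGW}.

\begin{proof}[Proof of Lemma \ref{lem:mart}]
If $\hmu_k<l$, then by \eqref{minmax} there is $b\ge\pi_k$ such that $\sum_{i\in[a,b]}w_i(Y_i-l)<0$ for all $a\le\pi_k$. We multiply these inequalities by $g(a)-g(a-1)\ge0$, where $g(0)=0$, and sum over $a$. This gives $\sum_{i\in[1,b]}g(\pi_i)w_i(Y_i-l)\le0$, that is,
\begin{equation}\label{Mb}
\prod_{i\in[1,b]}\xi_i\ge1\qquad\text{for some }b\ge\pi_k .
\end{equation}
Start from $\prod_{i\in A}\xi_i$ and multiply by the remaining factors in the order of their ranks. Given $Y_A$, this is a non-negative supermartingale that runs through all the products in \eqref{Mb}. Ville's maximal inequality gives the claim.
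\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Write $n=x+y$ and $F'(p)=Cp^{x-1}(1-p)^y$.

\medskip
{\it Step 1: a differential inequality.} Let $p=1/(1+e^s)$ for $s\in\R$, and set $\zeta(s)=\Phi^{-1}(1-F(p))$. This function increases from $-\infty$ to $\infty$, with derivative $J=Cp^x(1-p)^{y+1}/\phi(\zeta)$. We claim that
\begin{equation}\label{ode}
Q:=x-np-\zeta J\ge0\qquad\text{on }\R .
\end{equation}
Differentiating in $s$, and substituting $p\,\zeta J=p\,(x-np-Q)$ in the second formula, we get
\[
(\log J)'=p-Q,\qquad Q'=np(1-p)-J^2-\zeta J(p-Q)=(yp-J^2)+(p+\zeta J)Q .
\]
Thus, $\widetilde Q=Q\exp\{-\int_0^s(p+\zeta J)\}$ has the sign of $Q$, and $\widetilde Q'$ has the sign of $yp-J^2$.

Suppose that $(s_1,s_2)$ is a connected component of $\{Q<0\}$. On it, $(\log J)'>p$, so that $yp-J^2$ is decreasing. If $s_1=-\infty$, then $J$ is integrable at $-\infty$ because $p\to1$, which contradicts $\zeta\to-\infty$. So $s_1$ is finite and $\widetilde Q(s_1)=0$. Then $\widetilde Q'$ is negative at points arbitrarily close to $s_1$, and hence on all of $(s_1,s_2)$. This forces $s_2=\infty$. But then $J$ is eventually increasing, $\zeta$ grows at least linearly, and $F(p)\le e^{-\varepsilon s^2}$ for some $\varepsilon>0$ and all large $s$. This contradicts $F(p)\sim(C/x)e^{-xs}$ and proves \eqref{ode}.

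At $p=l$ we have $\zeta=c$, and \eqref{ode} reads
\begin{equation}\label{start}
\frac dc\,\phi(c)\ge l(1-l)F'(l)>0 .
\end{equation}

{\it Step 2: log-convexity in $\nu^2$.} Let $\mathcal C$ be the class of positive functions of $\nu\ge0$ whose logarithm is a convex function of $\nu^2$. It is closed under products and non-negative powers, and also under mixtures by H\"older's inequality. It contains $e^{-s\nu}$ for $s\ge0$. It also contains $h_a$ for $a\in(0,1]$, because the product formula for the hyperbolic sine gives
\[
h_a(\nu)=a\prod_{m\ge1}\left(a^2+\frac{1-a^2}{1+\nu^2/(\pi m)^2}\right).
\]
Now, $p_l(\nu)=\p(V\le l)$ for a variable $V$ with density proportional to $e^{-2\nu s}$ on $[0,1]$. Since $1-V=\int_0^1{\bf 1}_{\{V\le s\}}ds$, we obtain from \eqref{pl}
\begin{align*}
p_l'(\nu)=-2\,{\rm Cov}({\bf 1}_{\{V\le l\}},V)&=2\int_0^1p_{s\wedge l}(\nu)\big(1-p_{s\vee l}(\nu)\big)\,ds\\
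&=2e^{\nu(1-l)}\int_0^1e^{-s\nu}\,h_{s\wedge l}(\nu)\,h_{1-(s\vee l)}(\nu)\,ds .
\end{align*}
In particular, $p_l'(0)=l(1-l)$ and $e^{-\nu(1-l)}p_l'(\nu)\in\mathcal C$. As $x-1\ge0$ and $y\ge0$, another use of \eqref{pl} gives
\[
\frac{d}{d\nu}F(p_l(\nu))=e^{\nu d}G(\nu),\qquad
G(\nu)=C\,h_l(\nu)^{x-1}h_{1-l}(\nu)^y\,e^{-\nu(1-l)}p_l'(\nu)\in\mathcal C .
\]

{\it Step 3: one sign change.} The function $H(\nu)=\Phi(-c+\nu d/c)-F(p_l(\nu))$ vanishes at $0$ and at $\infty$, and
\[
H'(\nu)=e^{\nu d}\left(\frac dc\,\phi(c)\,e^{-\nu^2d^2/(2c^2)}-G(\nu)\right).
\]
The logarithm of the ratio of the first term in the bracket to the second is concave in $\nu^2$ by Step 2. It is non-negative at $\nu=0$ by \eqref{start}. Therefore, $\{H'\ge0\}$ is an interval containing $0$. So $H$ first increases and then decreases, and $H\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hetero}]
Let $d=x-nl$, which is positive by Proposition \ref{prop:key}. We first show that $d^2\ge x(1-l)$. By \eqref{ode}, we have $(\zeta^2/2)'\le x-np$, and $p\le x/n$ at the zero of $\zeta$. Integrating from this zero gives the first inequality in
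\[
\frac{c^2}2\le\int_l^{x/n}\frac{x-np}{p(1-p)}\,dp\le\frac d{1-l}\log\frac x{nl}
=\frac{d^2}{x(1-l)}\cdot\frac{-\log(1-d/x)}{d/x}.
\]
(This first inequality is also contained in \cite{ZS}.) The second one holds because $(x-np)/(1-p)$ is non-increasing in $p$. If $d^2<x(1-l)$, then $d/x<1/\sqrt2$, and the right-hand side is less than $-\sqrt2\log(1-1/\sqrt2)<1.74$. This is impossible, because $\delta\le0.03$ implies $c^2/2>1.76$.

Next, for $x\le m\le n$, the second derivative of $p^x(1-p)^{m-x}$ at $p=l$ has the sign of
\begin{equation}\label{convex}
(x-ml)^2-x(1-l)^2-(m-x)l^2=(x-ml)^2-x(1-l)+l(x-ml),
\end{equation}
which is non-negative because $x-ml\ge d$.

Let $f(q_1,\dots,q_n)$ be the probability of exactly $x$ successes. It is symmetric and affine in each argument. Hence, $\partial_1\partial_2f$ does not depend on $q_1,q_2$ and attains its minimum over $[0,l]^n$ at a point where $m-2$ of the other coordinates equal $l$ and the rest equal $0$, for some $2\le m\le n$. There, $m(m-1)\partial_1\partial_2f$ is the second derivative of $p\mapsto\p({\rm Bin}(m,p)=x)$ at $l$. This is zero if $m<x$ and non-negative otherwise by \eqref{convex}. So all mixed second derivatives of $f$ are non-negative on $[0,l]^n$.

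The claim is now a case of the rearrangement inequality of Lorentz \cite{Lorentz}, which we verify directly. For almost every $t\in(0,l)$,
\[
\frac d{dt}f(q_1\wedge t,\dots,q_n\wedge t)\le\sum_{i:\,q_i>t}\partial_if(t,\dots,t)=\frac1n\sum_{i=1}^n{\bf 1}_{\{q_i>t\}}b_x'(t).
\]
We integrate over $(0,l)$ and use $f(0,\dots,0)=b_x(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The statement on the band follows from \eqref{onesided} by a union bound over $2|\A|$ events. In the normal and binomial cases, it suffices to treat $E_A^-$, since we can replace $Y_i$ by $1-Y_i$ and reverse the ranks.

\medskip
{\it Normal case.} Here, $l=l_A=Z_A-c/\sqrt{w_A}$. We apply Lemma \ref{lem:mart} with $g(\pi_i)=2(\mu_i\wedge\mu_k-l)^+$. For fixed $l$ and $\mu_i\le\mu_k$, the factor $\xi_i$ is the likelihood ratio of the mean $l-|\mu_i-l|$ to the mean $\mu_i$. For $\mu_i>\mu_k$, its expectation is at most $1$, as it is non-increasing in $Y_i$. Thus, $\p(E_A^-\mid Y_A)\le\prod_{i\in A}\xi_i$. This includes the case $l>\mu_k$, in which the product equals $1$.

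We integrate first over the hyperplane on which $l_A=l$. This gives the density of $Z_A$ at $l+c/\sqrt{w_A}$ under the new means. Therefore,
\[
\p(E_A^-)\le\int_\R\sqrt{w_A}\,\phi\Big(c+\sqrt{w_A}\sum_{i\in A}\frac{w_i}{w_A}|\mu_i-l|\Big)dl
\le\int_\R\sqrt{w_A}\,\phi\big(c+\sqrt{w_A}\,|\E[Z_A]-l|\big)\,dl=2\delta .
\]

{\it Binomial case, Step 1: reflection.} The block consists of $n=w_A$ trials, whose success probabilities we denote by $r_1,\dots,r_n$. If $S_A=0$, then $l_A=0$ and $E_A^-$ does not occur. For $x\ge1$, let $l_x$ be the value of $l_A$ on $\{S_A=x\}$. Define
\[
q_x(p)=p\quad\text{if }p\le l_x,\qquad q_x(p)=p_{l_x}(-\nu)\quad\text{if }p=p_{l_x}(\nu)\text{ with }\nu>0,
\]
so that $q_x(p)\le l_x$. On $\{S_A=x\}$, we apply Lemma \ref{lem:mart} with $l=l_x$ and $g(\pi_i)=2\big(p_{l}^{-1}(\mu_i\wedge\mu_k)\big)^+$. By \eqref{LR}, $\xi_i$ is the likelihood ratio of $q_x(\mu_i)$ to $\mu_i$ if $\mu_i\le\mu_k$. Otherwise, its expectation is at most $1$ by monotonicity. Again, the product equals $1$ if $l>\mu_k$. Hence,
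\begin{equation}\label{reflected}
\p(E_A^-)\le\sum_{x=1}^nf_x\big(q_x(r_1),\dots,q_x(r_n)\big),
\end{equation}
where $f_x$ denotes the probability of exactly $x$ successes in independent trials with the given success probabilities.

\medskip
{\it Step 2: equal means.} Fix $p\in(0,1)$ and set $t_x=\p({\rm Bin}(n,p)\ge x)$. We have
\begin{equation}\label{term}
b_x(q_x(p))\le b_x(p)\rho(t_x)\le\int_{t_{x+1}}^{t_x}\rho(t)\,dt .
\end{equation}
For $p>l_x$, the first inequality follows from \eqref{LR} and \eqref{rho}. For $p\le l_x$, it holds because $t_x\le\delta$. Summing over $x$ gives
\begin{equation}\label{homog}
\sum_{x=1}^nb_x(q_x(p))\le2\delta-\int_{t_1}^1\rho(t)\,dt .
\end{equation}
With \eqref{reflected}, this proves the claim for all $\delta<1/2$ if the means are constant on $A$.

\medskip
{\it Step 3: unequal means.} We apply Lemma \ref{lem:hetero} to the terms $x\ge2$ in \eqref{reflected}, and we use $f_1(q_1,\dots,q_n)\le\sum_iq_i$ for $x=1$. It then suffices to show that for every $p\in(0,1)$,
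\begin{equation}\label{goal}
nq_1(p)+\sum_{x=2}^nb_x(q_x(p))\le2\delta .
\end{equation}
Write $l=l_1$ and $q=q_1(p)$. Note that $(1-l)^n=1-\delta$, and thus $l\le\delta<1/2$. If $p\le l$, then $q_x(p)=p$ for all $x$ and $np\le b_1(p)/(1-\delta)\le2b_1(p)$. The left-hand side of \eqref{goal} is then at most $2t_1\le2\delta$.

Let now $p=p_l(\nu)>l$, so that $t_1>\delta$. By \eqref{homog}, we have to show that $nq-b_1(q)\le\int_{t_1}^1\rho$. For a standard normal variable $X$ and $z=\Phi^{-1}(t)\ge-c$,
\[
\frac{\int_t^1\rho}{(1-t)\rho(t)}=\E\left[e^{-2c(X-z)}\,\middle|\,X>z\right].
\]
This is non-decreasing in $z$, because the normal hazard rate is increasing. At $t=\delta$, it equals $\varepsilon:=\delta/(1-\delta)$. Write $o_p=p/(1-p)$ for the odds. With $1-t_1=b_0(p)$ and \eqref{term}, we get
\[
\int_{t_1}^1\rho\ge\varepsilon\,b_0(p)\frac{b_1(q)}{b_1(p)}=\frac{\varepsilon\,b_1(q)}{n\,o_p}.
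\]
On the other hand, $(1+o_l)^n-1=\varepsilon$, and convexity gives
\[
nq-b_1(q)\le b_1(q)\big((1+o_q)^n-1\big)\le\varepsilon\,b_1(q)\frac{o_q}{o_l}.
\]
It remains to check that $n\,o_po_q\le o_l$. By \eqref{pl}, we have $o_po_q=\sinh^2(\nu l)/\sinh^2(\nu(1-l))\le o_l^2$, because $l<1/2$ and $\sinh(t)/t$ is increasing. Finally, $n\,o_l\le(1+o_l)^n-1=\varepsilon\le1$. This proves \eqref{goal}.

\medskip
{\it Poisson case.} For large $M$, replace the $i$-th count by a ${\rm Bin}(\lceil Mw_i\rceil,\mu_i/M)$ count. As $M\to\infty$, the probability of each vector of counts converges to its Poisson probability. For each fixed vector of counts, $M$ times the binomial versions of $l_A$, $u_A$ and $\hmu_i$ converge to their Poisson versions. Since $E_A^\pm$ are defined by strict inequalities, a vector of counts in the Poisson event lies in the binomial event for all large $M$. Fatou's lemma gives both bounds in \eqref{onesided}.
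\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:repeated} and Corollary \ref{cor}]
By monotone convergence, we may restrict $t$ to a finite range. If $\hmu_k^{(t)}<l$, then \eqref{Mb} holds with the product restricted to $i\le t$. For each of the $K-\pi_k+1$ possible values of $b$, we start from $\prod_{i\in A}\xi_i$, multiply by the remaining factors in $[1,b]$ in the order of their indices, and apply Ville's inequality. This gives
\[
\p\big(\hmu_k^{(t)}<l\text{ for some }t\ge N_0\,\big|\,Y_A\big)\le(K-\pi_k+1)\prod_{i\in A}\xi_i .
\]
We use this in place of Lemma \ref{lem:mart} in the previous proof. It shows that the event $E_A^-$ occurs for one of the fits with probability at most $2\delta(K-\pi_k+1)$. The corresponding bound for $E_A^+$ is $2\delta\pi_j$. As $\pi_j\le\pi_k$, the sum over all blocks is at most $2\delta|\A|(K+1)=(K+1)\alpha$. The corollary is the case $K=1$ and $\A=\{\{1,\dots,n\}\}$, in which the means are constant on the block.
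\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\sigma^2$ be the variance of $Y_1$. The variance is continuous and the third absolute moment is locally bounded in the mean. The Berry--Esseen theorem thus applies uniformly in a neighborhood of the true mean, and it gives
\[
l_A=Z_A-c\sigma/\sqrt n+o_\p(n^{-1/2}),\qquad u_A=Z_A+c\sigma/\sqrt n+o_\p(n^{-1/2}).
\]
By Donsker's theorem, the process $\sqrt n\,(Z_A-Z_{\{1,\dots,\lfloor sn\rfloor\}})/\sigma$, $1\le s\le T$, converges in law to $B_1-B_s/s$ for a standard Brownian motion $B$. By time inversion, $B_1-B_s/s=W_{1-1/s}$ for a standard Brownian motion $W$. Since $\hmu_k=\min_{n\le t\le N}Z_{\{1,\dots,t\}}$, the reflection principle yields
\[
\lim_{n\to\infty}\p(\hmu_k<l_A)=2\Phi\left(-c/\sqrt{1-1/T}\right).
\]
This proves the first claim. In the same way, the limit inferior in the second claim is at least $\p(\sup_{s<1}|W_s|>c)$. Each of the levels $\pm c$ is reached before time $1$ with probability $2\delta$. Both are reached in a given order with probability at most $2\Phi(-3c)$. The second claim follows.
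\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:normal}]
It suffices to show that $\p(\hmu_k<l_A)+\p(\hmu_j>u_A)\le2\delta$ for each interval $A$. After an affine transformation, $Z_A$ is standard normal. Then $l_A=Z_A-c$ and $u_A=Z_A+c$. The means are non-positive below the ranks of $A$ and non-negative above them. For $m\in\R$, define the non-negative variables
\[
R(m)=\max_{b\ge\pi_k}\sum_{\pi_k<\pi_i\le b}w_i(m-Y_i),\qquad
\Lambda(m)=\max_{a\le\pi_j}\sum_{a\le\pi_i<\pi_j}w_i(Y_i-m),
\]
and set $D=R-\Lambda$. Note that $R$, $\Lambda$ and $Z_A$ are independent. By \eqref{minmax}, $\hmu_k<l_A$ implies $D(l_A)>c$, and $\hmu_j>u_A$ implies $D(u_A)<-c$. The sum of the two probabilities is thus at most
\[
\int_\R\Big[\phi(m+c)\,\p(D(m)>c)+\phi(m-c)\,\p(D(m)<-c)\Big]dm .
\]
We show that the integrand is at most $\phi(c+|m|)$, whose integral is $2\delta$. By symmetry, we may take $m=-t<0$. As $\phi(c-t)=e^{2ct}\phi(c+t)$, we need $e^{2ct}\p(D(-t)>c)\le\p(D(-t)\ge-c)$. Let $\psi(z)=\p(R(-t)>z)$. By conditioning on $\Lambda(-t)$, it suffices to prove
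\begin{equation}\label{hazard}
e^{2ct}\psi(z+c)\le\psi(z-c)\qquad\text{for all }z\ge0 .
\end{equation}

The variable $R(-t)$ is the maximum of a walk started at $0$ that makes one step per rank. A step $X$ has law $\mathcal N(-w(t+\mu),w)$ for some $w>0$ and $\mu\ge0$. Hence, $\E[e^{2tX}]\le1$, and Ville's inequality gives $\psi(z)\le e^{-2tz}$ for $z\ge0$. As $\psi=1$ on $(-\infty,0)$, this proves \eqref{hazard} for $z<c$. For $z\ge c$, it is enough to show that $\chi(z)=e^{tz}\psi(z)$ is non-increasing on $[0,\infty)$.

We use induction on the number of steps. Without any step, $\chi=0$ on $[0,\infty)$. Otherwise, let $X$ be the first step, and let $\chi_1$ be the function belonging to the remaining steps. For $z\ge0$,
\[
\chi(z)=\E\big[e^{tX}\chi_1(z-X)\big]=\E[e^{tX}]\int_0^1\p\big(\chi_1(V_z)>s\big)\,ds,\qquad V_z\sim\mathcal N(z+w\mu,w).
\]
We have $\chi_1(v)=e^{tv}$ for $v<0$, while on $[0,\infty)$ the function $\chi_1$ is non-increasing and bounded by $e^{-tv}$. So each set $\{\chi_1>s\}$ is a bounded interval with a non-positive midpoint. Since $z+w\mu\ge0$, the probability that $V_z$ falls into it is non-increasing in $z$. This completes the induction.
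\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:skew}]
Write $r=w_A$.

\medskip
{\it Parts (ii) and (iii).} Let $q$ be the $(1-\delta)$-quantile of the gamma law with shape $r$ and scale $1$, so that $l_A=S_A/q$. If $\delta>\beta(r)$, then $q<r$ and $l_A>Z_A$. For $A=[1,1]$, we have $\hmu_k\le Z_A$ by \eqref{minmax}, which proves (iii).

For (ii), we rescale so that $\mu_k=1$. For $b\ge\pi_k$, let $G_b=S_{[\pi_j,b]}$ and $t_b=w_{[\pi_j,b]}\ge r$. By \eqref{minmax}, $E_A^-$ implies that
\begin{equation}\label{gamma}
S_A>q\qquad\text{or}\qquad G_b-S_A<(t_b/q-1)S_A\quad\text{for some }b\ge\pi_k .
\end{equation}
As $G_b-S_A\ge0$, this event is preserved if we increase the responses in $A$ or decrease the other ones. We may therefore assume that all the means equal $1$. We also append infinitely many ranks with responses of mean and weight $1$. By the law of large numbers, \eqref{gamma} then a.s.~implies that
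\[
\tau=\inf\{b\ge\pi_k:S_A/G_b>q/t_b\}
\]
is finite. The event $\{\tau=b\}$ depends on the ratios $(G_{b'}/G_b)_{b'\le b}$ only, and these are independent of $G_b$. On $\{\tau=b,\,G_b\ge t_b\}$, we have $S_A>q$. As in L\'evy's inequality, we conclude that
\[
\delta\ge\sum_b\p(\tau=b)\,\beta(t_b)\ge\beta(r)\,\p(\tau<\infty).
\]

For $E_A^+$, we rescale so that $\mu_j=1$, let $q$ be the $\delta$-quantile, use the intervals $[a,\pi_k]$ with weights $t_a$, and reverse the inequalities. Now $q<r\le t_a$ because $\delta<1/2<1-\beta(r)$. So $t_a/q-1>0$, and the reduction to equal means applies again. In the last display, $\beta(t_b)$ is replaced by $1-\beta(t_a)\ge1/2$. This proves (ii), as well as the bound on $\p(E_A^+)$ in (i) for gamma responses.

\medskip
{\it Part (i), upper bound for negative binomial responses.} With $p=1/(1+\mu)$, a count of shape $w$ equals $y$ with probability $p^w(1-p)^y$, up to a factor not depending on $p$. On $\{S_A=y\}$, let $F$ be as in Proposition \ref{prop:key} with $x=r\ge1$. Then $F(p)$ is the probability that a count of shape $r$ is at most $y$, and $l=1/(1+u_A)$ satisfies $F(l)=\delta$. Set $P=F(1/(1+\mu_j))$. This p-value is stochastically at least as large as a uniform variable, because all the means in $A$ are at least $\mu_j$.

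If $u_A\le\mu_j$, then $\rho(P)=1$. Otherwise, $1/(1+\mu_j)=p_l(\nu)$ for some $\nu>0$. We apply the mirrored Lemma \ref{lem:mart} with $\xi_i=\exp\{2\nu l\,w_i(Y_i-u_A)\}$ for $\pi_i\le\pi_k$ and $\xi_i=1$ otherwise. By \eqref{LR} and $l\,u_A=1-l$, this factor is a likelihood ratio if $\mu_i=\mu_j$, and its expectation is smaller if $\mu_i<\mu_j$. As $A$ is an interval, this covers all $i\notin A$. The product over $A$ equals $e^{-2\nu d}$. By \eqref{rho}, we get $\p(E_A^+\mid Y_A)\le\rho(P)$ in both cases, and hence $\p(E_A^+)\le2\delta$.

\medskip
{\it Part (i), lower bound.} In both families, the effective domain is $(-\infty,0)$ and $\kappa'$ is convex. Under $\p_\theta$, let $S/r$ be an EDF variable with parameter $\theta$ and weight $r$. The event $E_A^-$ requires $x:=S_A>0$. The p-value $P=\p_{\theta_k}(S\ge x)$ is stochastically at least as large as a uniform variable. If $l_A\ge\mu_k$, then $P\le\delta$.

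Otherwise, write $l_A=\kappa'(\theta)$, $a=\theta_k-\theta>0$ and $d=x-r\,l_A$. Convexity of $\kappa'$ gives $\kappa(\theta_k-2a)-\kappa(\theta_k)+2a\,l_A\le0$. Lemma \ref{lem:mart} therefore applies with $g(\pi_i)=2a{\bf 1}_{\{\pi_i\ge\pi_j\}}$, and
\begin{equation}\label{2ad}
\p(E_A^-\mid Y_A)\le e^{-2ad}.
\end{equation}
The derivative of $\vartheta\mapsto\p_\vartheta(S\ge x)$ is proportional to $e^{\vartheta x}(-\vartheta)^{r-1}$ in the gamma case and to $e^{\vartheta x}(1-e^\vartheta)^{r-1}$ in the negative binomial case. For $r\ge1$, these functions are log-concave, and so are their integrals from $-\infty$. The tangent bound at $\theta$ gives
\[
\log(P/\delta)\le a\big(d+\E_\theta[S-x\mid S\ge x]\big).
\]

The law of $S$ is log-concave as well. Thus, $W(s)=-\log\p_\theta(S\ge s)$ is convex and non-decreasing, where we interpolate linearly between the integers in the discrete case. By Jensen's inequality, $W(r\,l_A)\le\E_\theta[W(S)]\le1$, whereas $W(x)=\lambda$. Hence, $d>0$, and the slope of $W$ beyond $x$ is at least $(\lambda-1)/d$. This implies $\E_\theta[S-x\mid S\ge x]\le d/(\lambda-1)$, and so $ad\ge(1-1/\lambda)\log(P/\delta)$. With \eqref{2ad}, we conclude that
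\[
\p(E_A^-)\le\int_0^1\min\left\{1,(\delta/t)^{2-2/\lambda}\right\}dt\le\left(2+\frac2{\lambda-2}\right)\delta .\qedhere
\]
\end{proof}

\end{document}
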